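# Verifying Monotonicity: Nearly Tight Communication on the Cube, and Short Proofs for Flat Distributions over Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted prover claims that an unknown distribution $D$ over a partial order with $N$ elements is close to monotone. Checking this alone can require $\Omega(N/\log N)$ samples. Herman recently showed that tolerant verification over the Boolean cube, with about $\sqrt N$ samples, requires $\Omega(N\|D\|_2^2)$ bits when $\|D\|_2^2=\Theta(N^{-\beta})$ for a fixed $\beta\in(1/2,1)$. The known general protocols with statistical soundness have nearly linear cost.

We give two statistically sound proof systems.

The first verifies the distance of any distribution over the cube from monotonicity, to any constant accuracy. It has two messages and uses $N^{1/2+o(1)}$ samples and $\min\{N\|D\|_2^2,\sqrt N\}\cdot N^{o(1)}$ bits. This matches the lower bound up to a factor $N^{o(1)}$. The protocol extends to every product of a growing number of equally sized partial orders.

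The second applies to every partial order, and its cost is polynomial in $N\|D\|_2^2$. When this quantity and the proximity parameter are constant, it uses an optimal $O(\sqrt N)$ samples and $O(N^\gamma)$ bits, for any fixed $\gamma>0$. This protocol has only a small constant tolerance, and we do not bound its verifier's running time.

## 1 Introduction

A data analyst reports that, in some population, adding a risk factor never makes a profile less common. This says that a distribution is *monotone* over a partial order. The report may rest on far more data than we can collect. We would like to check it with a small sample of our own and a short conversation with the analyst, whom we do not trust.

Interactive proofs for distribution properties [CG18] model this task. For *label-invariant* properties, such as having high entropy, their cost is well understood. About $\sqrt N$ samples suffice [HR22, HR23]. Herman [Her26] showed that about $N\|D\|_2^2$ bits then suffice as well, and that this many are necessary for basic properties of this kind.

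Much less is known when labels matter. With collision-resistant hashing, every efficiently decidable property has an argument of cost $\widetilde O(\sqrt N)$ [HR25]. Against unbounded provers, the general protocol for bounded-depth properties [HR24] uses $\widetilde O(N^{18/19})$ samples and $\widetilde O(N^{37/38})$ bits (see [Her26, Remark 2.4]).

Monotonicity is a natural test case. It has been studied for two decades [BKR04, BFRV11, AGP+19], and Herman's lower bound extends to it on the Boolean cube. That work gives no protocol for it. We ask whether the costs achieved for label-invariant properties are also achievable for monotonicity, without cryptography.

### 1.1 Our Results

**The model.** Let $(V,\preceq)$ be a known partial order with $N\ge2$ elements. A function $g$ is *monotone* if $u\preceq v$ implies $g(u)\le g(v)$. We write $d_{\mathsf{MON}}(D)$ for the total variation distance from $D$ to the monotone distributions.

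The verifier has secret coins and secret samples. A proof system with thresholds $\delta_c<\delta_f$ has two guarantees, each holding with probability at least $2/3$.

- **Completeness:** if $d_{\mathsf{MON}}(D)\le\delta_c$, the verifier accepts the honest prover.
- **Soundness:** if $d_{\mathsf{MON}}(D)\ge\delta_f$, the verifier rejects every prover, including unbounded ones.

Both parties are given a bound
$$R\ \ge\ N\|D\|_2^2 .$$
The choice $R=N$ is always valid. The verifier can also find a bound that is tight up to a factor of four by counting collisions in $O(\sqrt N)$ samples [BFR+00]. We informally call $D$ *flat* when $R$ is small.

**Theorem 1.1 (Product orders).** *Let $V$ be a product of $n$ partial orders with $a\ge2$ elements each, so that $N=a^n$. For every $\sigma\in(0,1/2)$ there is*
$$\Lambda=(an)^{O(\sqrt n\,\sigma^{-2}\log(n/\sigma))}$$
*and a two-message protocol that verifies the value of $d_{\mathsf{MON}}(D)$ to within $\sigma$. Its costs are:*

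- *$\sqrt N\cdot\Lambda$ verifier samples and verifier time;*
- *$\min\{R,\sqrt N\}\cdot\Lambda$ bits of communication;*
- *$N\cdot\Lambda$ honest-prover samples.*

*In particular, it gives a proof system for all thresholds with $\delta_f-\delta_c>2\sigma$.*

For constant $\sigma$ and $n\to\infty$ we have $\Lambda=N^{o(1)}$, uniformly in $a$. On the Boolean cube, $\Lambda=2^{O(\sqrt n\log^2n)}$.

**Optimality on the cube.** Fix $\beta\in(1/2,1)$ and the thresholds $1/16$ and $5/64$. Theorem 4.18 of [Her26] states that a protocol with $o(\min\{N^\beta,N^{1-\beta/2}\})$ samples must communicate $\Omega(N^{1-\beta})$ bits on some input with $\|D\|_2^2=\Theta(N^{-\beta})$. Theorem 1.1 supplies the other direction.

**Corollary 1.2.** *For these thresholds and inputs, monotonicity over the cube can be verified with $N^{1/2+o(1)}$ samples and $N^{1-\beta+o(1)}$ bits. Every protocol with $N^{1/2+o(1)}$ samples needs $\Omega(N^{1-\beta})$ bits.*

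Our second theorem assumes nothing about the order.

**Theorem 1.3 (Every order).** *For every $\gamma\in(0,1)$ there is $C=(2/\gamma)^{O(1/\gamma)}$ such that the following holds. Let $V$ be any partial order, let $\varepsilon\in(0,1)$, and put $\Delta=(2R/\varepsilon)^C$. For distributions with $N\|D\|_2^2\le R$, there is a proof system with $\delta_c=1/\Delta$ and $\delta_f=\varepsilon$ whose costs are:*

- *$\sqrt N\cdot\Delta$ verifier samples;*
- *$N^\gamma\cdot\Delta$ bits of communication;*
- *$N\log N\cdot\Delta$ honest-prover samples.*

*The verifier's computation is unrestricted, and the number of rounds is bounded only by the communication.*

If $R/\varepsilon=N^{o(1)}$, letting $\gamma$ tend slowly to zero gives $N^{1/2+o(1)}$ samples and $N^{o(1)}$ bits over every order.

**Comparison with testing.** Over an order consisting of disjoint pairs, testing monotonicity requires $\Omega(N/\log N)$ samples, even when $R=O(\log^2N)$ [AGP+19]. On inputs this flat, Theorem 1.3 uses $\widetilde O(\sqrt N)$ samples and $\widetilde O(N^\gamma)$ bits, whatever the order. Secret coins are essential here. With public coins, the product of samples and communication must be $\widetilde\Omega(N)$ [CG18].

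For constant $R\ge2$ and small constant $\varepsilon$, the bound of $O(\sqrt N)$ samples is optimal. Perturb the uniform distribution in a random direction on each pair. The result is far from monotone, yet it looks uniform to $o(\sqrt N)$ samples [Pan08]. A cheating prover can therefore imitate the honest prover for the uniform distribution.

**Local functionals.** Theorem 1.1 follows from a more general result, Theorem 5.2. Consider an average of Lipschitz functions, each of which reads $D$ on a small neighborhood. Any such average can be verified with about $\sqrt N$ samples and $R$ bits, times a polynomial in the neighborhood size and the Lipschitz constant. The communication bound of [Her26] thus extends well beyond label-invariant properties.

**What remains open.** For arbitrary orders we do not obtain arbitrary thresholds, linear dependence on $R$, or an efficient verifier. For the cube we do not know whether the factor $N^{o(1)}$ is needed.

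**Related work.** Our audit in Section 4 builds directly on the consistency and collision tests of [HR23, Her26]. We combine them into one statistic and apply it to points hidden inside other interactions.

The locality argument uses a directed Poincaré inequality. Such inequalities, and their proof by gradient flow, are due to Ferreira Pinto [Fer24] for the solid cube and to Fei and Ferreira Pinto [FF25] for the Boolean cube. We adapt that proof to products of arbitrary orders.

Local algorithms for monotone functions on the cube appear in [LRV22, LV23]. They are adaptive and measure error additively under the uniform distribution. We need fixed neighborhoods, and error relative to the size of a possibly sparse level set. Relative error was studied for non-tolerant testing in [CDH+24].

Theorem 1.3 uses conditioning to reduce correlations [BRS11, RT12], together with the principle that many large eigenvalues force a small non-expanding set [ABS15]. For functions on general orders, Fischer et al. [FLN+02] gave a tester with $O(\sqrt{N/\varepsilon})$ queries. Yoshida [Yos26] showed that this is nearly optimal for non-adaptive testing of real-valued functions in Hamming distance. That tester may see just one violation, which a prover could conceal with one lie.

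Proofs of the opposite claim, that a distribution is far from a target, are studied in [GHR25, CPS+25].

## 2 Technical Overview

Write $h=N\cdot D$. In both protocols the honest prover only reports approximate values of $h$, called *tags*, at points the verifier names.

### 2.1 Auditing a Hidden Point

Suppose the verifier starts from a secret point $x$, interacts with the prover, and obtains a tag $\pi$ for $x$. We want to know whether $\pi\approx h(x)$ when $x$ is uniform. Expand
$$\frac{(\pi-h)^2}{1+\pi}=\frac{\pi^2}{1+\pi}-h\cdot\frac{2\pi}{1+\pi}+h^2\cdot\frac1{1+\pi}.$$
The verifier estimates the three terms by running the same interaction on a uniform point, on a sample, and on a collision. About $R$ runs suffice, and they can share a pool of about $\sqrt N$ samples.

It remains to design query procedures in which a given point can be hidden, and which survive a small fraction of false answers.

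### 2.2 Product Orders

The distance to monotonicity can be expressed through Euclidean projections of slices of $h$ onto the monotone functions. The directed Poincaré inequality lets us replace each projection by a smooth convex problem with condition number $O(n)$, at constant accuracy.

One gradient step reads only neighboring points. Ordinary gradient descent takes about $n$ steps, and so may depend on the whole cube. Accelerated descent takes about $\sqrt n$ steps. The distance is therefore close to an average of functions of small Hamming balls. To hide $x$, the verifier requests a random ball containing it.

### 2.3 Arbitrary Orders

Now there is no geometry to use. After thresholding, we must find a violated pair of a Boolean function that has many disjoint violated pairs. By the minimax theorem, we may assume that the function comes from a known prior.

Let $W_{uv}$ be the posterior probability that $\{u,v\}$ belongs to a fixed large matching of violated pairs. If pairs drawn from $W$ are rarely violated, then the function's values are correlated along $W$. After a batch of random queries, no subspace of low dimension can carry this correlation, even if some answers were false. Hence $W$ has many large eigenvalues.

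This yields small sets that contain many of the matching's pairs. We move into one of them and repeat. Each move selects a part of a partition, so the verifier can hide $x$ by always selecting the part that contains it.

## 3 Preliminaries

For $f:V\to\mathbb R$, let $\operatorname{avg}f$ be its mean over $V$. Put $\langle f,g\rangle=\operatorname{avg}(fg)$ and $\|f\|^2=\langle f,f\rangle$. For $h=N\cdot D$ we have $\operatorname{avg}h=1$ and $\operatorname{avg}h^2\le R$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$.

**Definition 3.1.** *A protocol verifies a quantity to within $\sigma$ if the verifier either rejects or outputs a number, and the following hold. The honest prover is rejected with probability at most $0.1$. For every prover, the verifier outputs a number with error above $\sigma$ with probability at most $0.1$.*

The honest prover uses its empirical density $\tilde h$. By Chernoff bounds, $O(\xi^{-2}N\log N)$ samples ensure, with probability $0.99$, that
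$$|\tilde h(x)-h(x)|\le\xi(1+h(x))\quad\text{for all }x. \tag{1}$$
Each tag is sent as a count, using $O(\log(N/\xi))$ bits.

Let $\mathcal K$ be the cone of monotone functions, and let $\Pi$ be the Euclidean projection onto it. We use standard facts about projection onto a closed convex set. It is non-expansive, and $\langle w-\Pi w,g-\Pi w\rangle\le0$ for all $g\in\mathcal K$. The function $\frac12\operatorname{dist}(w,\mathcal K)^2$ is convex, with $1$-Lipschitz gradient $w-\Pi w$.

**Claim 3.2.**

1. *If $w\le w'$ pointwise, then $\Pi w\le\Pi w'$. Moreover, $\Pi$ is non-expansive in the maximum norm.*
2. *For every $\alpha$, the maximum of $\langle w-\alpha,1_U\rangle$ over upward closed sets $U$ equals $\operatorname{avg}(\Pi w-\alpha)_+$. It is attained at $U=\{\Pi w>\alpha\}$.*

*Proof.* Let $d=(\Pi w-\Pi w')_+$. The functions $\Pi w-d$ and $\Pi w'+d$ are the minimum and maximum of two monotone functions, so they lie in $\mathcal K$. Hence $\langle w-\Pi w,d\rangle\ge0\ge\langle w'-\Pi w',d\rangle$. Subtracting gives $\|d\|^2\le\langle w-w',d\rangle\le0$. The maximum-norm bound follows because $\Pi$ commutes with adding constants.

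For the second item, $\Pi w+1_U\in\mathcal K$ implies $\langle w-\Pi w,1_U\rangle\le0$. If $U=\{\Pi w>\alpha\}$, then also $\Pi w-s1_U\in\mathcal K$ for small $s>0$, so equality holds. ∎

**Theorem 3.3 (Nesterov's method; see [Bub15, Theorem 3.18]).** *Let $J$ be $1$-strongly convex, with $\ell^2$-Lipschitz gradient and minimizer $g^\circ$. Set $x_0=y_0=0$ and*
$$x_{j+1}=y_j-\ell^{-2}\nabla J(y_j),\qquad y_{j+1}=x_{j+1}+\tfrac{\ell-1}{\ell+1}(x_{j+1}-x_j).$$
*Then $\|x_r-g^\circ\|^2\le(1+\ell^2)e^{-r/\ell}\|g^\circ\|^2$.*

## 4 Auditing Tags

In this section the verifier may exclude a known set $H$. Put $h=N\cdot D\cdot1_{V\setminus H}$, and assume $\operatorname{avg}h^2\le R$ with $R\ge1$. Fix a cap $B\ge1$.

A *probe* is an interaction in which the verifier has a private input $x\in V$ and private coins, uses no samples, and outputs a tag $\pi\ge0$. Its *error* is
$$e=|\pi\wedge B-h(x)\wedge B|.$$
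For a transcript $T$, let $\bar e(T)$ be the mean of $e$ over uniform $x$ and the coins, conditioned on their being consistent with $T$. This quantity does not depend on the prover's strategy.

**Protocol 4.1 (Audit).** The parameters are $\eta\in(0,1)$ and an integer $m$. Put $\zeta=\eta/200$. Run the probe $m$ times, sequentially or in parallel. For each run, secretly and independently choose one of three types uniformly, and compute a score $Y$.

- **Uniform run.** Choose $x$ uniformly. Set $Y=3\pi^2/(1+\pi)$.
- **Sample run.** Choose $x\sim D$. Set $Y=-6\pi/(1+\pi)$ if $x\notin H$, and $Y=0$ otherwise.
- **Collision run.** Activate each $y\notin H$ independently with probability $1/R$. Give each active $y$ an independent count $Z_y\sim\mathrm{Poi}(\sqrt N D(y))$, and give all other points count zero. Let $C_y=\binom{Z_y}2$ and $C=\sum_yC_y$. Choose $x=y$ with probability $C_y/C$, or a fixed point if $C=0$. Set $Y=6RC/(1+\pi)$.

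Accept if the scores sum to at most $\zeta^2m$.

**Proposition 4.2.** *Let $m\ge10^5(R+B)\zeta^{-4}$. The audit can be implemented with*
$$O\big(m+\sqrt N\min\{m,\ m/R+\log N\}\big)$$
*samples, so that each of the following holds with probability at least $0.98$.*

- ***Completeness.** If always $\pi=\tilde h(x)$, where $\tilde h$ satisfies (1) with $\xi=\eta/600$, then the audit accepts.*
- ***Soundness.** For any prover, either the audit rejects or $\sum_{j\text{ uniform}}\bar e(T_j)\le\eta m$.*

*Proof.* **Sharing samples.** Draw $m'=\min\{m,\lceil6m/R+\log_2N+10\rceil\}$ independent batches, each of $\mathrm{Poi}(\sqrt N)$ samples. At the $i$th activation of $y$, use its count in batch $i$, or zero if $i>m'$. Counts belonging to distinct pairs of a point and a batch are independent.

By a Chernoff bound, some point is activated more than $m'$ times with probability at most $2^{-10}$. Abort if the batches exceed $1000$ times their expected total size. This implementation agrees with Protocol 4.1 except with probability $0.002$, so we analyze that protocol.

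**Means.** We have $\mathbb EC_y=h(y)^2/(2RN)$. Let $I_U,I_S,I_C$ indicate the type of a run. For any function $\psi$ of $x$ and the probe's coins,
$$\mathbb E[3I_U\psi]=\mathbb E_{\rm unif}[\psi],\qquad \mathbb E[3I_S1_{x\notin H}\psi]=\mathbb E_{\rm unif}[h\psi],\qquad \mathbb E[6RC\,I_C\psi]=\mathbb E_{\rm unif}[h^2\psi], \tag{2}$$
where $x$ is uniform on the right-hand sides.

**Truncation.** For the analysis, write $h=h(x)$ and define
$$u=\frac{\pi^2}{1+\pi}\wedge(2h+B),\qquad v=\frac1{1+\pi}\wedge\frac3h,\qquad d=u-\frac{2h\pi}{1+\pi}+h^2v.$$
Let $Y'$ equal $3u$ in a uniform run, $Y$ in a sample run, and $6RCv$ in a collision run. Then $Y'\le Y$.

If $u$ is truncated, then $d\ge B\ge e$. If $v$ is truncated, then $\pi<h$ and $d\ge h\ge e$. Otherwise $d=(\pi-h)^2/(1+\pi)$, which implies $|\pi-h|\le d+\sqrt{d(1+h)}$. In every case $d\ge0$ and
$$e\le d/\zeta+\zeta(1+h). \tag{3}$$

**Second moments.** Since $u\le2h+(d\wedge B)$,
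$$Y'^2\le M+18B\,I_Ud,\qquad M=72h^2I_U+36I_S+324R^2C^2h^{-2}I_C, \tag{4}$$
where the last term is zero if $C=0$. The variable $M$ does not depend on the prover.

Put $\lambda_y=h(y)/\sqrt N$. The Poisson moments give $\mathbb EC_y^2=(1+2\lambda_y+\lambda_y^2/2)\,\mathbb EC_y$. Also $\mathbb EC\le1/2$, so $\mathbb E[CC_y]\le(3+2\lambda_y^2)\,\mathbb EC_y$. As $\operatorname{avg}\lambda_y^2\le1$,
$$\mathbb EM\le24R+12+108R^2\sum_{y:\,h(y)>0}\frac{\mathbb E[CC_y]}{h(y)^2}\le306R.$$

**Completeness.** Under (1), nothing is truncated and $d\le2\xi^2(1+h)$. The scores are independent, with mean at most $4\xi^2\le\zeta^2/2$ and second moment at most $306R+6B$. By Chebyshev's inequality, the audit rejects with probability at most $0.013$.

**Soundness.** We may assume that the prover is deterministic. Condition on the list $\mathbf T$ of all transcripts. This imposes a separate consistency condition on each run, involving only its input and probe coins. The runs therefore remain independent. Including the consistency indicator in $\psi$ in (2) gives
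$$\mu:=\sum_j\mathbb E[Y'_j\mid\mathbf T]=3\sum_j\mathbb E[I_{U,j}d_j\mid\mathbf T].$$
By (4), the conditional variance of $\sum_jY'_j$ is at most $\sum_j\mathbb E[M_j\mid\mathbf T]+6B\mu$. If $\mu\ge2\zeta^2m$, acceptance requires a deviation of at least $\mu/2$. Apply Chebyshev's inequality and average over $\mathbf T$:
$$\Pr[\text{accept and }\mu\ge2\zeta^2m]\le\frac{306R}{\zeta^4m}+\frac{12B}{\zeta^2m}\le0.004.$$

Given $\mathbf T$, the variables $I_{U,j}\bar e(T_j)$ and $I_{U,j}e_j$ have the same mean. Hence (3) gives
$$\mathbb E\Big[1_{\mu<2\zeta^2m}\sum_jI_{U,j}\,\bar e(T_j)\Big]\le\tfrac23\zeta m+\tfrac23\zeta m.$$
By Markov's inequality, the bracketed variable exceeds $\eta m$ with probability at most $0.007$. ∎

## 5 The Protocol for Product Orders

### 5.1 Verifying Local Functionals

**Definition 5.1.** *Give each $c\in V$ a neighborhood $\mathcal N(c)$ of size $b$, such that $y\in\mathcal N(c)$ if and only if $c\in\mathcal N(y)$. Let $K\ge1$. A $K$-local functional on nonnegative functions has the form $\Phi(u)=\operatorname{avg}_c\phi_c(u)$, where $\phi_c(0)=0$ and*
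$$|\phi_c(u)-\phi_c(u')|\le\frac Kb\sum_{y\in\mathcal N(c)}|u(y)-u'(y)|.$$

Averaging over $c$ gives $|\Phi(u)-\Phi(u')|\le K\operatorname{avg}|u-u'|$.

**Theorem 5.2.** *Let $\sigma\in(0,1)$. Fix at most $1/\sigma$ functionals that are $K$-local for the same neighborhoods. Their values at $h=N\cdot D$ can be verified simultaneously to within $\sigma$, in two messages. Up to factors polynomial in $K/\sigma$ and $\log N$, the verifier uses $\sqrt N$ samples, the honest prover uses $N$ samples, and the communication is $b\cdot\min\{R,\sqrt N\}$.*

*Proof.* Put $\eta=\sigma/(6K)$.

**Heavy points.** The verifier forms an empirical density $\hat h$ from $O(\eta^{-2}\sqrt N\log N)$ samples and sets $H=\{\hat h\ge2\sqrt N\}$. With probability $0.99$, we have $|\hat h-h|\le\eta h$ on $H$ and $h\le4\sqrt N$ outside $H$. Assume this, and define
$$h'=h1_{V\setminus H},\quad R'=\min\{R,4\sqrt N\},\quad B=R'/\eta,\quad u_0=\hat h1_H,\quad u=u_0+h'\wedge B.$$
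Then $\operatorname{avg}h'^2\le R'$, so $\operatorname{avg}(h'-B)_+\le\eta$. It follows that $|\Phi(u)-\Phi(h)|\le2K\eta$.

**The probe.** On input $x$, send a uniform $c\in\mathcal N(x)$. The prover returns a tag for every point of $\mathcal N(c)$. Replace the tags on $H$ by zero, and output the tag of $x$.

If $x$ is uniform, then $c$ is uniform, and given $c$ the point $x$ is uniform in $\mathcal N(c)$. Thus $\bar e(T)$ is the average capped error over $\mathcal N(c)$, measured against $h'$.

**The protocol.** Run the audit for $h'$ and $R'$ in parallel, with the least permitted $m$, which is $O(R'\eta^{-5})$. Let $c_j$ and $\pi_j$ be the center and the tags of run $j$. If the audit accepts, output for each functional
$$\widehat\Phi=\Phi(u_0)+\frac3m\sum_{j\text{ uniform}}\big(\phi_{c_j}(u_0+\pi_j\wedge B)-\phi_{c_j}(u_0)\big).$$
Proposition 4.2 gives the resource bounds and shows that the honest prover is accepted.

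**Accuracy.** On the soundness event of the audit, replacing every $\pi_j$ by $h'$ changes $\widehat\Phi$ by at most $3K\eta$. After this replacement the estimator has mean $\Phi(u)$. Its variance is at most $3K^2R'/m$, since
$$\operatorname{avg}_c\big(\phi_c(u)-\phi_c(u_0)\big)^2\le K^2\operatorname{avg}h'^2.$$
By Chebyshev's inequality, all these estimators are within $K\eta$ of their means, except with probability $3R'/(\sigma m\eta^2)\le0.01$. The total error is at most $6K\eta=\sigma$. ∎

### 5.2 The Monotone Projection Is Local

Let $V$ be as in Theorem 1.1. A *line in direction $i$* is obtained by fixing all coordinates except the $i$th. Let $\mathcal K_i$ be the cone of functions that are monotone on every such line, so that $\mathcal K=\bigcap_i\mathcal K_i$. The projection $\Pi_i$ onto $\mathcal K_i$ acts on each line separately.

**Lemma 5.3.** *For every $g$, we have $\operatorname{dist}(g,\mathcal K)^2\le\sum_i\operatorname{dist}(g,\mathcal K_i)^2$.*

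*Proof.* Let $F_i=\frac12\operatorname{dist}(\cdot,\mathcal K_i)^2$ and $F=\sum_iF_i$. Applying Claim 3.2(1) to parallel lines shows that $\Pi_i$ maps $\mathcal K_j$ into itself. Since $\Pi_i$ is non-expansive, $F_j(\Pi_ig)\le F_j(g)$. On the other hand, $\Pi_ig=g-\nabla F_i(g)$, so convexity gives
$$F_j(\Pi_ig)\ge F_j(g)-\langle\nabla F_j(g),\nabla F_i(g)\rangle.$$
All these inner products are therefore nonnegative, and
$$\|\nabla F\|^2\ge\sum_i\|\nabla F_i\|^2=2F.$$

Follow the flow $\dot g=-\nabla F(g)$. Along it, $\dot F\le-2F$. While $F>0$, the derivative of $\sqrt{2F}$ is $-\|\nabla F\|^2/\sqrt{2F}\le-\|\dot g\|$. The path thus has length at most the initial value of $\sqrt{2F}$. It converges to a zero of $F$, which lies in $\mathcal K$. ∎

**Lemma 5.4.** *For $\delta\in(0,1/2)$ there are $r=O(\sqrt n\,\delta^{-1}\log(n/\delta))$ and a map $G$ such that, for all $w,w'$ and $c$,*
$$\|G(w)-\Pi w\|\le\delta\|w\|,\qquad |G(w)(c)-G(w')(c)|\le3^r\max_{y\in\mathcal N(c)}|w(y)-w'(y)|.$$
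*Here $\mathcal N(c)$ is the Hamming ball of radius $r$ around $c$.*

*Proof.* Let $M=\lceil4/\delta^2\rceil$ and $\ell=\lceil\sqrt{1+Mn}\,\rceil$. The function
$$J(g)=\tfrac12\|g-w\|^2+MF(g)$$
satisfies the hypotheses of Theorem 3.3. Let $g^\circ$ be its minimizer. By Lemma 5.3 and the triangle inequality,
$$2J(g^\circ)\ge\|g^\circ-w\|^2+M\operatorname{dist}(g^\circ,\mathcal K)^2\ge\tfrac M{M+1}\operatorname{dist}(w,\mathcal K)^2.$$
Also $2J(\Pi w)=\operatorname{dist}(w,\mathcal K)^2\le\|w\|^2$. Strong convexity now gives
$$\|g^\circ-\Pi w\|^2\le2J(\Pi w)-2J(g^\circ)\le\delta^2\|w\|^2/4.$$
In particular, $\|g^\circ\|\le2\|w\|$. Let $G(w)$ be the iterate $x_r$ of Theorem 3.3. For some $r=O(\ell\log(\ell/\delta))$ we have $\|x_r-g^\circ\|\le\delta\|w\|/2$. This proves the first bound.

The gradient step is the convex combination
$$x_{j+1}=\Big(1-\frac{1+Mn}{\ell^2}\Big)y_j+\frac w{\ell^2}+\frac M{\ell^2}\sum_i\Pi_iy_j.$$
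Hence $x_r(c)$ depends only on the restriction of $w$ to $\mathcal N(c)$. By Claim 3.2(1) and induction, $x_j$ and $y_j$ are $3^j$-Lipschitz functions of $w$ in the maximum norm. Setting $w$ and $w'$ to zero outside $\mathcal N(c)$ gives the second bound. ∎

### 5.3 The Distance to Monotonicity Is Local

Let $1/\tau\ge2$ be an integer, and let $\mathcal A=\{\tau,2\tau,\dots,1\}$. Define levels $t_0=0$ and $t_i=\tau(1+\tau)^{i-1}$ for $i\ge1$, with gaps $\Delta_i=t_i-t_{i-1}$. The *slices* of a nonnegative function $u$ are
$$w_i(u)=\frac{(u-t_{i-1})_+\wedge\Delta_i}{\Delta_i}\in[0,1].$$
Take $G$ from Lemma 5.4 with $\delta=\tau^2$. For $\alpha\in\mathcal A$, set
$$\Phi_\alpha(u)=\operatorname{avg}_c\sum_i\Delta_i\big(G(w_i(u))(c)-\alpha\big)_+.$$
Pointwise, $\sum_i\Delta_i|w_i(u)-w_i(u')|=|u-u'|$. So $\Phi_\alpha$ is $K$-local with $K=3^rb$, where $b\le(an)^r$ is the size of a ball.

**Lemma 5.5.** *For every distribution $D$, with $h=N\cdot D$,*
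$$\Big|\,1-d_{\mathsf{MON}}(D)-\min_{\alpha\in\mathcal A}\big(\alpha+\Phi_\alpha(h)\big)\Big|\le6\tau.$$

*Proof.* **Duality.** We have
$$1-d_{\mathsf{MON}}(D)=\max\{\operatorname{avg}(h\wedge g):\ g\in\mathcal K,\ g\ge0,\ \operatorname{avg}g\le1\},$$
because adding a constant to $g$ cannot decrease the objective. By linear programming duality, this equals $\min_{\alpha\ge0}(\alpha+\Psi_\alpha)$, where
$$\Psi_\alpha=\max_{g\in\mathcal K,\ g\ge0}\operatorname{avg}(h\wedge g-\alpha g).$$
The function $\Psi_\alpha$ is nonincreasing in $\alpha$ and vanishes for $\alpha\ge1$. Restricting $\alpha$ to $\mathcal A$ therefore changes the minimum by at most $\tau$.

**Slicing.** Round $g$ down to the levels $t_i$. This preserves monotonicity and lowers $h\wedge g$ by at most $\tau+\tau h$. So restricting $g$ to these levels changes $\Psi_\alpha$ by at most $2\tau$.

Such a function has the form $\sum_i\Delta_i1_{U_i}$, for upward closed sets $U_1\supseteq U_2\supseteq\cdots$. With $w_i=w_i(h)$, its objective value is $\sum_i\Delta_i\langle w_i-\alpha,1_{U_i}\rangle$. By Claim 3.2, the sets $\{\Pi w_i>\alpha\}$ maximize the individual terms and are nested. The restricted maximum is thus
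$$\sum_i\Delta_i\operatorname{avg}(\Pi w_i-\alpha)_+.$$

**Localizing.** For all real $s,s'$,
$$|(s-\alpha)_+-(s'-\alpha)_+|\le|s-s'|\,(|s|+|s'|)/\alpha.$$
By Cauchy–Schwarz and Lemma 5.4, replacing $\Pi w_i$ by $G(w_i)$ changes the $i$th average by at most
$$3\tau^2\|w_i\|^2/\alpha\le3\tau\operatorname{avg}w_i.$$
Since $\sum_i\Delta_i\operatorname{avg}w_i=1$, the total change is at most $3\tau$. ∎

*Proof of Theorem 1.1.* Put $\tau=1/\lceil7/\sigma\rceil$. Use Theorem 5.2 to verify all the values $\Phi_\alpha(h)$ to within $\tau$, and output $1-\min_\alpha(\alpha+\widehat\Phi_\alpha)$. By Lemma 5.5, the error is at most $7\tau\le\sigma$. Since $r=O(\sqrt n\,\sigma^{-2}\log(n/\sigma))$, every overhead is at most $\Lambda$.

For the running time, one local term is evaluated by $r$ explicit steps per slice on a ball, which takes time $\Lambda$. The verifier evaluates the $m$ centers, and the at most $b|H|\le b\sqrt N$ nonzero terms of $\Phi_\alpha(u_0)$. It needs to generate activations only for points that occur in its batches. ∎

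## 6 The Protocol for Arbitrary Orders

### 6.1 A Search Game

For $f:V\to\{0,1\}$, a pair $u\prec v$ is *violated* if $f(u)=1$ and $f(v)=0$. Let $\nu_S(f)$ be the largest number of disjoint violated pairs inside $S$.

A *searcher* queries points, and a *responder* answers each query with a bit. An answer may depend on all queries so far, and it is *wrong* if it differs from $f$. The searcher maintains a *cell* $S$, initially $V$. Each of the first $L$ stages has three steps.

1. The searcher queries $k$ independent uniform points of $S$, one at a time.
2. It chooses a partition of $S$.
3. It replaces $S$ by the part containing a fresh uniform point of $S$.

In stage $L+1$ it queries two independent uniform points of the cell.

Let $\omega$ be the sum, over all $L+1$ stages, of the fraction of wrong answers in the stage. The searcher's *payoff* is $\omega$, plus one if the last two points form a violated pair.

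**Proposition 6.1.** *Let $L\ge1$ and $\rho\in(0,1/2]$. Put $\beta=\rho^{2(21L)^L}$ and $k=\lceil N^{3/L}/\beta\rceil$. Some randomized searcher has expected payoff at least $\beta$ for every $f$ with $\nu_V(f)\ge\rho N$ and every responder.*

In the proof, $q=N^{1/L}$ and $n$ denotes the size of a cell. Vectors have the unnormalized Euclidean norm $|\cdot|$. We write $W(P)=\sum_{u,v\in P}W_{uv}$. The first lemma follows the trace argument of [ABS15].

**Lemma 6.2.** *Let $W$ be a symmetric nonnegative $n\times n$ matrix with row sums at most one, where $n\le N$. For $\lambda\in(0,1)$, put $\theta=\lambda^{2L}/16$ and $r=4q^3/(\theta\lambda^2)$. If at least $r$ eigenvalues of $W$ have absolute value at least $\lambda$, then some nonempty set $P$ satisfies $|P|\le n/q$ and $W(P)\ge\theta|P|$.*

*Proof.* Choose an integer $t\ge1$ with $\lambda/q\le\lambda^t\le1/q$. Then $\operatorname{tr}W^{2t}\ge4q/\theta$. Some basis vector $e_v$ therefore satisfies
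$$|W^te_v|^2\ge s:=\frac{4q}{\theta n}\ge\frac1N\ge\lambda^{Lt}.$$
The numbers $|W^je_v|^2$ start at one and do not increase. So for some $j<t$, the vector $x=W^je_v$ has $|x|^2\ge s$ and $|Wx|^2\ge\lambda^L|x|^2$.

Let $g=x+Wx$. It is nonnegative, its entries sum to at most two, and $s\le|g|^2\le4|x|^2$. Moreover,
$$g^{\top}Wg\ge2|Wx|^2\ge\lambda^L|g|^2/2.$$
Write $g_ug_v=\min(g_u,g_v)\max(g_u,g_v)$. Since $\sum W_{uv}\max(g_u,g_v)^2\le2|g|^2$, Cauchy–Schwarz gives
$$\sum_{u,v}W_{uv}\min(g_u,g_v)^2\ge2\theta|g|^2.$$

With $P_z=\{g>z\}$, the left side equals $\int_0^\infty2z\,W(P_z)\,dz$. Let $z_0=2q/n$. The range $z<z_0$ contributes at most $\sum_u(g_u\wedge z_0)^2\le2z_0\le\theta|g|^2$. Hence
$$\int_{z_0}^\infty2z\,W(P_z)\,dz\ge\theta|g|^2>\theta\int_{z_0}^\infty2z\,|P_z|\,dz.$$
Some $z\ge z_0$ thus has $W(P_z)>\theta|P_z|$. This set is nonempty and has size at most $2/z_0=n/q$. ∎

### 6.2 Progress in One Stage

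Fix a distribution over pairs consisting of a function $f$ and a deterministic responder. Suppose the searcher knows this distribution.

**Lemma 6.3.** *Condition on the history before one of the first $L$ stages. Suppose that the cell $S$ has size $n$ and that $\mathbb E\nu_S(f)\ge\rho n$, where $\rho\le1/2$. Put $\rho'=\rho^{21L}$, and assume $k\ge q^3/\rho'^2$. Then at least one of the following holds.*

1. *The expected fraction of wrong answers in the stage is at least $\rho'$.*
2. *The searcher can make the next cell a violated pair with probability at least $2\rho'$.*
3. *The searcher can ensure that, with probability at least $\rho'$, the next cell $S'$ satisfies $|S'|\le n/q$ and $\mathbb E[\nu_{S'}(f)\mid\text{history}]\ge\rho'|S'|$.*

*Proof.* Put $\lambda=\rho^3/4\ge\rho^5$, and take $\theta$ and $r$ from Lemma 6.2. These choices give
$$k\ge r/\lambda^2,\qquad \rho'\le\lambda^2,\qquad 2\rho'\le\theta\lambda/2.$$
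Assume that the first alternative fails.

**Conditioning reduces covariance.** Let $\mathcal F_i$ consist of the first $i-1$ queries and answers of the stage. Let $\tilde f^i\in\{0,1\}^S$ list the responder's answers to all possible $i$th queries. Viewing $f$ as a vector on $S$, define
$$\mu^i=\mathbb E[f\mid\mathcal F_i],\qquad \Gamma^i_{uv}=\operatorname{Cov}(f_u,\tilde f^i_v\mid\mathcal F_i),\qquad \epsilon_i=\tfrac1n\mathbb E\big[|f-\tilde f^i|^2\mid\mathcal F_i\big].$$

Suppose the $i$th query is $v$. Then $\Gamma^i_{uv}$ is also the covariance of $\mu^{i+1}_u$ with the answer, so its square is at most the conditional variance of $\mu^{i+1}_u$. Summing over $u$ and averaging over $v$ gives
$$\mathbb E|\mu^{i+1}-\mu^i|^2\ge\mathbb E\|\Gamma^i\|_F^2/n.$$
The left sides sum to at most $n$, since martingale increments are orthogonal. For a uniform $i\in[k]$, Jensen's inequality now gives
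$$\sqrt r\;\mathbb E\|\Gamma^i\|_F\le\lambda n,\qquad \mathbb E\sqrt{\epsilon_i}\le\lambda. \tag{5}$$

**The posterior matching.** Fix, for each $f$, a maximum matching of violated pairs in $S$. Condition on $i$ and $\mathcal F_i$, and drop the index $i$. For $u\prec v$, let $A_{uv}$ be the probability that $(u,v)$ is in this matching. Set all other entries of $A$ to zero. Put $\hat\rho=\frac1n\sum A_{uv}$ and $W=A+A^{\top}$. The row sums of $W$ are at most one.

We have $\sum_vA_{uv}\le\mu_u$ and $\sum_uA_{uv}\le1-\mu_v$. Hölder's inequality, applied over the pairs with $A_{uv}>0$, gives
$$\Big(\sum A_{uv}\Big)^3\le\sum A_{uv}\mu_u(1-\mu_v)\cdot\sum\frac{A_{uv}}{\mu_u}\cdot\sum\frac{A_{uv}}{1-\mu_v}.$$
The last two sums are at most $n$ each. Hence
$$\sum A_{uv}\mu_u(1-\mu_v)\ge\hat\rho^3n. \tag{6}$$

**Removing small dense sets.** Repeatedly remove from $S$ a nonempty set $P$ with $|P|\le n/q$ and $W(P)\ge\theta|P|$, until no such set remains. Let $U$ be the union of the removed sets. Obtain $W'$ from $W$ by zeroing the rows and columns of $U$.

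By Lemma 6.2, fewer than $r$ eigenvalues of $W'$ have absolute value at least $\lambda$. So $W'=W_1+W_2$, with $\|W_1\|_F\le\sqrt r$ and $\|W_2\|_{\rm op}\le\lambda$. Writing $W'f=W_1\tilde f+W_2\tilde f+W'(f-\tilde f)$, we get
$$\sum_{u,v}W'_{uv}\operatorname{Cov}(f_u,f_v)=\mathbb E\big[(f-\mu)^{\top}W'f\big]\le\sqrt r\,\|\Gamma\|_F+\lambda n+n\sqrt\epsilon. \tag{7}$$

Let
$$p_{uv}=\Pr[f_u=1,\ f_v=0]=\mu_u(1-\mu_v)-\operatorname{Cov}(f_u,f_v),\qquad \Theta=\sum A_{uv}p_{uv}.$$
The pairs that touch $U$ have total $A$-weight at most $|U|$. Dropping them and using (6) and (7),
$$\Theta\ge\hat\rho^3n-|U|-\tfrac12\big(\sqrt r\,\|\Gamma\|_F+\lambda n+n\sqrt\epsilon\big).$$
Average over $i$ and $\mathcal F_i$. Since $\mathbb E\hat\rho^3\ge\rho^3=4\lambda$, inequality (5) gives $\mathbb E\Theta+\mathbb E|U|\ge2\lambda n$. Fix an index $i$ for which this holds.

**The two cases.** Suppose $\mathbb E\Theta\ge\lambda n$. Choose disjoint comparable pairs greedily, in decreasing order of $p_{uv}$. Each comparable pair meets a chosen pair of at least its value. The pairs meeting a given chosen pair have $A$-weight at most two. So the chosen values sum to at least $\Theta/2$.

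Partition $S$ into the chosen pairs and singletons. Each pair becomes the next cell with probability $2/n$. The next cell is therefore a violated pair with probability at least $\lambda\ge2\rho'$.

Otherwise $\mathbb E|U|\ge\lambda n$. Partition $S$ into the removed sets and singletons. Then
$$\mathbb E\,\frac{\nu_{S'}(f)}{|S'|}\ge\frac1{2n}\,\mathbb E\sum_{P\text{ removed}}W(P)\ge\frac{\theta\lambda}2\ge2\rho'.$$
The conditional expectation of $\nu_{S'}(f)/|S'|$ given the history lies in $[0,1]$. It is thus at least $\rho'$ with probability at least $\rho'$. In that event $S'$ is not a singleton, so it is a removed set and has size at most $n/q$. ∎

*Proof of Proposition 6.1.* The game is finite. By the minimax theorem, it suffices to obtain payoff $\beta$ against each distribution over admissible functions and responders.

Put $\rho_j=\rho^{(21L)^j}$. Call a history of $j$ stages *good* if its cell has $|S|\le N/q^j$ and the conditional expectation of $\nu_S(f)$ is at least $\rho_j|S|$. The empty history is good. No history of $L$ stages is good, because its cell would be a singleton.

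We show by backward induction that, from a good history of $j<L$ stages, the searcher can obtain an expected further payoff of $\rho_{j+1}\cdots\rho_L$. Apply Lemma 6.3.

- In the first case, the wrong answers already pay $\rho_{j+1}$.
- In the second, the searcher keeps the new cell until the end. The last two queries are its two points with probability $1/2$, which again pays $\rho_{j+1}$.
- In the third, the next history is good with probability at least $\rho_{j+1}$, and the induction hypothesis applies.

Finally, $\rho_1\cdots\rho_L\ge\rho_L^2=\beta$. ∎

### 6.3 Proof of Theorem 1.3

Let $h=N\cdot D$, and set
$$L=\lceil4/\gamma\rceil,\qquad B=2R/\varepsilon,\qquad \rho=\varepsilon/(8B).$$
Take $\beta$, $k$ and the searcher from Proposition 6.1. Put
$$p=\rho\beta,\qquad K=18(L+1)^2/p,\qquad \eta=p/(24K).$$

**The probe.** On input $x$, the verifier privately chooses a uniform threshold $t\in[0,B)$. It also marks one query, by choosing a uniform stage and then a uniform query within that stage.

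It simulates the searcher by asking the prover for the tag of each queried point. A tag above $t$ is read as the answer $1$. Until the marked query, the verifier always moves to the part containing $x$. The marked query is $x$ itself, and its tag is the output. All other choices are made as in the game.

The run raises an *alarm* if the answers at the last two points describe a violated pair.

Suppose $x$ is uniform. Until it is queried, $x$ remains uniform in the current cell given the history. So, for every $t$ and every marked position, the history has exactly its distribution in the search game. This has two consequences.

- Given $t$, each query is uniform in $V$.
- $\mathbb E\bar e$ equals the expected capped error, averaged first within each stage and then over the stages.

**The protocol.** Run the audit sequentially with $H=\emptyset$ and $m=\lceil10^5B^2(200/\eta)^4\rceil$. Accept if the audit accepts and fewer than $pm/24$ uniform runs raise an alarm.

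**Completeness.** Suppose $d_{\mathsf{MON}}(D)\le p/10^4$, and let $g$ be the density of a nearest monotone distribution. Assume (1) with $\xi=\eta/600\le p/10^4$. Then $\operatorname{avg}|\tilde h-g|\le4p/10^4$.

An alarm requires $t$ to separate $\tilde h$ from $g$ at one of the last two points. In a uniform run, this has probability at most $2\operatorname{avg}|\tilde h-g|/B\le4p/10^4$. By Markov's inequality and Proposition 4.2, the verifier accepts with probability at least $0.9$.

**Soundness.** Suppose $d_{\mathsf{MON}}(D)\ge\varepsilon$, and let $f_t=1[h>t]$. We first show that many thresholds have many violations.

Delete the endpoints of a maximum matching of violated pairs of $f_t$. Let $g_t$ indicate the upward closure of the remaining points with value one. It is monotone and differs from $f_t$ on at most $2\nu_V(f_t)$ points. Thus $g=\int_0^Bg_t\,dt$ is monotone and nonnegative.

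Normalizing $g$ at most doubles its $\ell_1$ distance from $h$. This gives $d_{\mathsf{MON}}(D)\le\operatorname{avg}|g-h|$, a bound that is trivial if $g=0$. Since $\operatorname{avg}(h-B)_+\le R/B=\varepsilon/2$,
$$\varepsilon\le\frac2N\int_0^B\nu_V(f_t)\,dt+\frac\varepsilon2.$$
Hence $\mathbb E_t\,\nu_V(f_t)\ge2\rho N$, and $\nu_V(f_t)\ge\rho N$ holds with probability at least $\rho$.

Consider a uniform run against any prover. By Proposition 6.1, its expected payoff is at least $p$. If the last two points form a violated pair and there is no alarm, one of the last two answers is wrong. Therefore
$$\Pr[\text{alarm}]+3\,\mathbb E\omega\ge p.$$

Let $z=p/(6(L+1))$. If the answer at $y$ is wrong, then either $|h(y)\wedge B-t|\le z$, or the capped error at $y$ exceeds $z$. The first event has probability at most $2z/B\le z$. It follows that $\mathbb E\omega\le(L+1)(z+\mathbb E\bar e/z)$, and so
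$$\Pr[\text{alarm}]+K\,\mathbb E\bar e\ge p/2. \tag{8}$$

Let $X_j=1[\text{alarm in run }j]+K\bar e(T_j)$ if run $j$ is uniform, and $X_j=0$ otherwise. These variables lie in $[0,2KB]$. By (8), each has mean at least $p/6$ given the earlier runs. The Azuma–Hoeffding inequality gives $\sum_jX_j\ge pm/12$, except with probability $\exp(-2m\eta^2/B^2)\le0.01$.

By Proposition 4.2, except with probability $0.02$, either the audit rejects or the error terms contribute at most $K\eta m=pm/24$ to this sum. In the latter case there are at least $pm/24$ alarms. The verifier thus rejects with probability at least $0.97$.

**Complexity.** The quantities $m$, $1/p$ and $1/\xi$ are all at most $(2R/\varepsilon)^{L^{O(L)}}$. The audit uses $O(m\sqrt N)$ samples, and the honest prover uses $O(\xi^{-2}N\log N)$. There are $m(kL+2)$ queries, each costing $O(\log(N/\xi))$ bits. Since $k\le2N^{3\gamma/4}/\beta$ and $\log N=O(N^{\gamma/4}/\gamma)$, the stated bounds follow. ∎
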